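# Noise Thresholds for Generation in the Limit Are Quantized

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much noise a hypothesis class can withstand in the model of noisy generation in the limit of Raman and Raman (2025). The *noise threshold* of a class is the supremum of the noise rates at which it can be generated. We prove that noise thresholds are quantized, with no assumption on the size or structure of the class: they are rational, and only finitely many exceed any given $\varepsilon>0$. As a result, tolerance to noise improves for free. Every class that tolerates rate $1/3$ tolerates every rate below $1/2$, and every class that tolerates rate $1/2$ can be generated without examples. The positive thresholds of countable classes are unit fractions, but we show that infinitely many other values, such as $2/13$, occur in general. For sublinear noise the picture is reversed. Two sublinear noise budgets admit the same generatable classes only if they differ by a bounded amount.

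## 1. Introduction

In generation in the limit (Kleinberg and Mullainathan, 2024), an adversary enumerates an unknown language from a known class, and a generator must eventually output only valid, unseen strings. Li, Raman and Tewari (2025) developed this model for arbitrary, possibly uncountable, hypothesis classes. Raman and Raman (2025) then let the adversary insert finitely many negative examples and asked which classes remain generatable.

The number of errors in a real corpus grows with its size, so one wants to know what *rate* of noise a class tolerates. Mehrotra et al. (2025) answered this for countable classes, where the question reduces to finite subclasses. To our knowledge, no general result was known for arbitrary classes. The available evidence suggested that anything could happen. Every fixed number of noisy examples is the exact limit for some class (Bai et al., 2026), and every real number in $(0,1]$ is the optimal hallucination rate of some class (Panigrahi et al., 2026).

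We show that noise rates are rigid. Our contributions are as follows.

**(1)** We prove a boosting theorem that applies to every class. A generator that tolerates a rate $\alpha\in(0,1)$ can be replaced by one that tolerates a strictly larger rate, and the gain depends only on $\alpha$.

> **Theorem (Informal).** Every noise threshold is rational, and only finitely many thresholds exceed any $\varepsilon>0$. The three largest are $1$, $1/2$ and $1/3$. A class whose threshold lies in $(0,1)$ cannot be generated at the threshold itself.

**(2)** We characterize generatability at all rates from $1/2$ upward.

> **Theorem (Informal).** A class tolerates rate $1/2$ if and only if it is a non-decreasing union of uniformly noise-independent generatable classes.

**(3)** We show that "rational" in (1) cannot be improved to "unit fraction", although it can for countable classes.

> **Theorem (Informal).** For every rational $q\ge1$ and every large enough integer $n$, some class has threshold $1/(n+q)$. One such threshold is $2/13$.

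**(4)** We show that no boosting is possible for sublinear noise.

> **Theorem (Informal).** For sublinear budgets $f$ and $g$, tolerating $f(t)+O(1)$ noisy examples implies tolerating $g(t)+O(1)$, for all classes, if and only if $g\le f+O(1)$.

The difficulty in (1) is that a generator in the limit comes with no bound on its convergence time. A finite combination of its outputs may therefore be wrong, and an uncountable class cannot be handled one hypothesis at a time. We use an infinite network of copies of the generator, each of which reads the outputs of others.

### 1.1. Related Work

**Generation with Finite Noise.** Raman and Raman (2025) gave sufficient conditions for noisy generatability in the limit. Their Algorithm 1 feeds a generator its own outputs, a device we use throughout. Bai et al. (2026) separated noise level $i$ from level $i+1$. They also introduced generation without samples and characterized it by the condition in Theorem 3.4(c). Li and Zhang (2026) showed that one noisy example is as harmful as finitely many in uniform and non-uniform generation, where convergence times are bounded independently of the stream. Li, Han, Jiang and Gao (2026) characterized noiseless generatability in the limit by finite witnesses.

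**Generation with Infinite Noise.** The closest work is by Mehrotra et al. (2025). They proved that all countable classes tolerate a vanishing noise rate, and they characterized the countable classes that tolerate a constant rate (see Remark 3.5). Theorems 3.6 and 3.8 show that arbitrary classes behave differently in both regimes.

**Inductive Inference and Universal Algebra.** Jain (1994) studied identification with infinitely many inaccuracies. A discrete hierarchy is known for the success probability of identification (Pitt, 1989). Our safe histories are a relative form of the locking sequences of Blum and Blum (1975). Combining $k+1$ partial solutions by an operation that tolerates one bad input is the near-unanimity argument of Baker and Pixley (1975).

## 2. Preliminaries

Let $\mathcal X$ be a countably infinite example space. We identify a hypothesis with its support, so a class is a nonempty family $\mathcal H\subseteq 2^{\mathcal X}$. All classes satisfy the Uniformly Unbounded Support property: every $h\in\mathcal H$ is infinite. We give $2^{\mathcal X}$ the compact product topology and set $\bigcap\emptyset=\mathcal X$.

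A *stream* is an infinite sequence of distinct examples, and a *prefix* is a finite one. Excluding repetitions is usual when rates are measured. We write $\pi\preceq\pi'$ and $\pi\prec x$ for initial segments. For $B\subseteq\mathcal X$, let
$$N_t(x,B)=|\{s\le t: x_s\notin B\}|,\qquad \operatorname{rate}(x,B)=\limsup_{t\to\infty}N_t(x,B)/t .$$
A stream *covers* $h$ if it lists every element of $h$.

### 2.1. Generatability

A *generator* is a map $\mathcal G$ from prefixes to examples. It need not be computable. It *succeeds* on $(h,x)$ if $\mathcal G(x_{1:t})\in h\setminus\{x_1,\dots,x_t\}$ for all large $t$.

**Definition 2.1 (Noise Threshold).** For $\alpha\in[0,1]$, a class $\mathcal H$ is *generatable at rate $\alpha$* if some generator succeeds on every $(h,x)$ such that $h\in\mathcal H$, $x$ covers $h$, and $\operatorname{rate}(x,h)\le\alpha$. The *noise threshold* $\rho(\mathcal H)$ is the supremum of these $\alpha$, or $0$ if there are none.

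**Definition 2.2 (Noise Budget).** A *budget* is a non-decreasing $g:\mathbb N\to[0,\infty)$ such that $g(t)/t$ is non-increasing and tends to $0$. A class $\mathcal H$ is *generatable with budget $g$* if some generator succeeds on every $(h,x)$ such that $h\in\mathcal H$, $x$ covers $h$, and $\sup_t\,(N_t(x,h)-g(t))<\infty$.

The budget $g=0$ is the finite-noise model of Raman and Raman (2025). By their Theorem 3.1, $\mathcal H$ is *uniformly noise-independent generatable* if and only if $\bigcap\mathcal H$ is infinite. This is all we need about that notion.

At a fixed rate, the covering requirement can be dropped.

**Lemma 2.3 (Normal Form).** *Let $\mathcal X=\mathbb N$ and let $\mathcal H$ be generatable at rate $\alpha$. There is a generator $\mathcal G$ that succeeds on every $(h,x)$ with $h\in\mathcal H$ and $\operatorname{rate}(x,h)\le\alpha$, and satisfies $\mathcal G(\pi)\notin\pi$ and $\mathcal G(\pi)>\lfloor\sqrt{|\pi|}\rfloor$ for all $\pi$.*

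*Proof.* Take a generator $\mathcal G_0$ for rate $\alpha$. We may assume that it never outputs an entry of its input. Pad the input by inserting $n$ after position $n^2$, for every $n$, and deleting later occurrences of repeated examples. A padded stream covers $\mathbb N$. The padded version of $x_{1:t}$ has between $t$ and $t+\sqrt t$ entries, at most $N_t(x,h)+\sqrt t$ of them outside $h$. So the padded stream has rate at most $\alpha$. Let $\mathcal G$ apply $\mathcal G_0$ to the padded prefix. ∎

## 3. Towards a Classification of Noise Thresholds

### 3.1. Boosting a Constant Noise Rate

The possible thresholds are values of small zero-sum games.

**Definition 3.1 (Critical Rates).** For nonempty $A\subseteq\{0,1\}^p$, let
$$\operatorname{val}(A)=\min_{\mu}\ \max_{i\le p}\ \mathbb E_{a\sim\mu}[a_i],$$
where $\mu$ ranges over distributions on $A$. Let $R_p$ be the set of these values.

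The set $R_p$ is finite. By linear programming, each value is rational and is attained by a rational $\mu$. For $k\ge1$, put $p_k=1+k+\dots+k^{k-1}$.

**Theorem 3.2 (Boosting).** *Let $\frac1{k+1}\le\alpha<\beta<1$, and suppose that $(\alpha,\beta]$ contains no element of $R_{p_k}$. Then every class that is generatable at rate $\alpha$ is generatable at rate $\beta$.*

The proof has two parts. The first uses the noisy stream to build a countably branching tree of depth $k$ with an infinite set of examples at each node. Every internal node has a child whose whole subtree lies inside the target, though we do not know which child. The construction examines at most $p_k$ sets at a time. For so few sets, the hypothesis on $(\alpha,\beta]$ lets us thin the stream down to rate $\alpha$.

The second part merges the tree into one sequence that is eventually inside the target. It uses an infinite chain of machines, each reading the output of the next. For every target, some machine is correct whatever it reads, and every machine is eventually correct if its successor is. Correctness thus travels down the chain to the first machine. The full proof is in Appendix A.

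**Corollary 3.3 (Noise Thresholds Are Quantized).**

1. *If $\rho(\mathcal H)>\frac1{k+1}$, then $\rho(\mathcal H)\in R_{p_k}$. So all thresholds are rational, and only finitely many exceed any $\varepsilon>0$.*
2. *If $0<\rho(\mathcal H)<1$, then $\mathcal H$ is not generatable at rate $\rho(\mathcal H)$.*
3. *The thresholds in $[1/3,1]$ are exactly $1/3$, $1/2$ and $1$.*

*Proof.* Write $\rho=\rho(\mathcal H)$. For (1), suppose $\rho\notin R_{p_k}$. Then $\rho<1$, and there are $\frac1{k+1}\le\alpha<\rho<\beta<1$ with $(\alpha,\beta]\cap R_{p_k}=\emptyset$. Theorem 3.2 contradicts the definition of $\rho$. For (2), apply the theorem with $\alpha=\rho$, $k$ large, and $\beta$ slightly above $\rho$.

For (3), $R_{p_1}=R_1=\{0,1\}$ excludes $(1/2,1)$. Next, $p_2=3$. If $A\subseteq\{0,1\}^3$ has value below $1/2$, then every two coordinates vanish together on some vector of $A$. Averaging three such vectors gives $\operatorname{val}(A)\le1/3$, which excludes $(1/3,1/2)$.

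A single hypothesis has threshold $1$. For $\kappa\ge2$, take the $\kappa$ subsets of $\mathbb N$ that each omit one residue class modulo $\kappa$ (compare Mehrotra et al., 2025, Example 5.5). The stream $1,2,3,\dots$ has rate $1/\kappa$ for all of them, and no output is valid for all of them. Below rate $1/\kappa$, playing from the most frequent residue class succeeds. So this class has threshold $1/\kappa$. ∎

### 3.2. Noise Rates of One Half and Above

**Theorem 3.4 (Characterization at Rate $1/2$).** *The following are equivalent.*

*(a) $\mathcal H$ is generatable at rate $1/2$.*

*(b) $\mathcal H$ is generatable at rate $1$.*

*(c) $\mathcal H=\bigcup_n\mathcal H_n$ for uniformly noise-independent generatable classes $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$.*

Under (c), playing an unseen element of $\bigcap\mathcal H_t$ in round $t$ succeeds on every stream. So (c) implies (b), which implies (a). The new implication is from (a) to (c), and we prove it in Appendix B. It says that a class that tolerates half noise never needed the examples.

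### 3.3. Thresholds That Are Not Unit Fractions

**Remark 3.5.** By Theorem 5.4 of Mehrotra et al. (2025), a countable class tolerates an eventual noise fraction of at most $c\in(0,1)$ if and only if no stream meets that bound for all members of a finite subclass with finite intersection. Consider an inclusion-minimal such subclass, of size $\kappa$. Every stream has rate at least $1/\kappa$ for one of its members. Cycling through examples missed by exactly one member gives rate $1/\kappa$ for all of them. Hence the threshold of a countable class is $0$ or a unit fraction.

This remark and Corollary 3.3 suggest that all positive thresholds are unit fractions. They are not.

**Theorem 3.6.** *For all integers $1\le b\le a$ and $n\ge a+2$, some class has noise threshold $1/(n+a/b)$.*

Taking $(a,b,n)=(3,2,5)$ gives $2/13$. Together with Corollary 3.3, the theorem shows that the fractional parts of the reciprocals of positive thresholds are exactly the rationals in $[0,1)$.

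We work in the *free example space*. It is the smallest set $\mathcal X$ that contains the positive integers, called *atoms*, and a new symbol $\langle\pi\rangle$, called a *code*, for each nonempty prefix $\pi$ over $\mathcal X$. This set is countable. The generator $\pi\mapsto\langle\pi\rangle$ always outputs an unseen example. We may define subsets of $\mathcal X$ recursively, deciding $\langle\pi\rangle$ after the entries of $\pi$.

Let $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$ be the one-point compactification. Write $Z\subseteq^*B$ if $Z\setminus B$ is finite.

**Lemma 3.7.** *Let $T$ be a nonempty compact metric space, $I$ a countable set, and $F:T\times\overline{\mathbb N}^I\to2^{\mathcal X}$ continuous. Suppose $Z\subseteq^*F(B,\psi)$ whenever $\psi$ is finite-valued. Then there are a nonempty open $W\subseteq T$ and a function $\psi^*$, finite at only finitely many places, such that $Z\subseteq^*F(B,\psi^*)$ for all $B\in W$.*

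*Proof.* The closed sets $\{(B,\psi):Z\setminus Y\subseteq F(B,\psi)\}$, for finite $Y\subseteq\mathcal X$, cover the Polish space $T\times\mathbb N^I$. By the Baire category theorem, one of them contains a basic open subset of that space. It then contains the closure of that subset, so the unrestricted coordinates of $\psi$ may be set to $\infty$. ∎

*Proof of Theorem 3.6.* Put $M=a+bn$ and $\theta=b/M$. Let $\mathcal H$ consist of all infinite $h\subseteq\mathcal X$ with the following property: for every stream $y$ with $\operatorname{rate}(y,h)<\theta$, we have $\langle y_{1:t}\rangle\in h$ for all large $t$. This class is generatable at every rate below $\theta$. We show that it is nonempty and not generatable at rate $\theta$.

*Patterns.* Cut the atoms into consecutive periods of length $M$. A *pattern* is a set of atoms that omits exactly $b$ atoms from each period. The patterns form a compact space $T$. Let the patterns $P_1,\dots,P_n$ omit pairwise disjoint sets of $b$ residues modulo $M$. Arrange the other $a$ residues in a cycle, and let $Q_1,\dots,Q_a$ omit its $a$ intervals of length $b$.

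Let $\operatorname{exc}(\pi,h)=\max_{0\le t\le|\pi|}\lceil N_t(\pi,h)-\theta t\rceil$. For $B\in T$ and $\psi:\{0,1,\dots\}\to\overline{\mathbb N}$, let $h_{B,\psi}$ have atoms $B$ and satisfy
$$\langle\pi\rangle\in h_{B,\psi}\iff|\pi|\ge\psi(\operatorname{exc}(\pi,h_{B,\psi})).$$
By induction on examples, $h_{B,\psi}$ is continuous in $(B,\psi)$. If $\psi$ is finite-valued, then $h_{B,\psi}\in\mathcal H$, because $\operatorname{exc}$ is eventually constant along a stream of rate below $\theta$.

Let $x$ list all of $\mathcal X$, with the atoms in increasing order and the codes at positions of density zero. Suppose some generator works at rate $\theta$, and let $Z$ be its set of outputs on $x$. Then $Z$ is infinite, and
$$Z\subseteq^*h\quad\text{for every }h\in\mathcal H\text{ whose atoms form a pattern.}\tag{1}$$
We construct sets $c_1,\dots,c_a,u_1,\dots,u_n$ that almost contain $Z$ and have finite intersection.

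*The sets $c_i$.* Lemma 3.7, applied to $h_{B,\psi}$, gives $W$ and $\psi^*$. Fix $s$ with $\psi^*(e)=\infty$ for all $e>s$. For $i\le a$, choose $B_i\in W$ that differs finitely from $Q_i$, and put $c_i=h_{B_i,\psi^*}$. Call a prefix $\pi$ *refuting* if $\operatorname{exc}(\pi,c_i)>s$ for some $i$. Let $I$ be the set of $\preceq$-minimal refuting prefixes.

*The set $u_{n-1}$.* For $\varphi:I\to\overline{\mathbb N}$, let $v_\varphi$ have atoms $P_{n-1}$. Let it contain $\langle\pi\rangle$ exactly when $N_{|\pi|}(\pi,v_\varphi)\le\theta|\pi|$ and $|\pi|\ge\varphi(\lambda)$ for every $\lambda\in I$ with $\lambda\preceq\pi$. This set is continuous in $\varphi$. A stream extends at most one $\lambda\in I$, so $v_\varphi\in\mathcal H$ for finite-valued $\varphi$. By (1) and Lemma 3.7, there is $\varphi^*$, finite only on a finite set $\Lambda\subseteq I$, with $Z\subseteq^*v_{\varphi^*}$. Put $u_{n-1}=v_{\varphi^*}$.

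*The other sets $u_i$.* For $i\le n-2$, put $u_i=h_{B_i',\psi^*}$, where $B_i'\in W$ differs finitely from $P_i$. For $i\le a$, choose $B_i'$ so close to $B_i$ that $u_i$ and $c_i$ agree on all entries of the prefixes in $\Lambda$. Let $J=u_1\cap\dots\cap u_{n-1}$. Let $u_n$ consist of $P_n$ and all codes outside $J$.

Give weight $\theta$ to each $u_i$ and weight $1/M$ to each $c_i$. The weights sum to $1$. Every code is omitted by some $u_i$, and every large atom is omitted by one $u_i$ or by $b$ of the $c_i$. Hence
$$\text{all but finitely many examples are omitted by sets of total weight at least }\theta.\tag{2}$$
In particular, the intersection of the $n+a$ sets is finite. All of them except $u_n$ are already known to almost contain $Z$. By (1), it remains to prove that $u_n\in\mathcal H$.

Suppose $\langle\pi\rangle\in J$, and let $t=|\pi|$. Then $\operatorname{exc}(\pi,u_i)\le s$ for $i\le n-2$, and $N_t(\pi,u_{n-1})\le\theta t$. Moreover, $\pi$ is not refuting. Otherwise it extends some $\lambda\in I$, and membership in $u_{n-1}$ forces $\lambda\in\Lambda$. This gives $\operatorname{exc}(\pi,u_i)\ge\operatorname{exc}(\lambda,c_i)>s$ for some $i\le a$, a contradiction.

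So each of the sets other than $u_n$ misses at most $\theta t+s$ entries of $\pi$. By (2), for a constant $C$ independent of $\pi$,
$$\theta N_t(\pi,u_n)\ge\theta t-C-(1-\theta)(\theta t+s).$$
Thus $N_t(\pi,u_n)\ge\theta t-O(1)$. If $\operatorname{rate}(y,u_n)<\theta$, it follows that $\langle y_{1:t}\rangle\notin J$ for all large $t$. Hence $u_n\in\mathcal H$. ∎

### 3.4. Sublinear Noise Budgets

The gaps between critical rates shrink as the rate tends to zero. In the sublinear regime they disappear entirely.

**Theorem 3.8 (Hierarchy of Budgets).** *Let $f$ and $g$ be budgets. Every class generatable with budget $f$ is generatable with budget $g$ if and only if $\sup_t\,(g(t)-f(t))<\infty$.*

For example, some class tolerates $\sqrt t+O(1)$ noisy examples but not $\sqrt t+\log(1+t)+O(1)$. Sufficiency is immediate. We prove necessity in Appendix C, again in the free example space.

## 4. Discussion and Open Questions

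The positive noise thresholds form a single sequence of rationals decreasing to zero. It begins $1,1/2,1/3$ and contains every unit fraction as well as infinitely many other numbers. Two questions remain.

**The Exact List of Thresholds.** We have not determined the whole sequence. The sets $R_{p_k}$ are probably much larger than necessary. Is $2/13$ the largest threshold that is not a unit fraction?

**Computable Boosting.** Our result is information-theoretic. The merging procedure uses only queries to the generator and to the tree of examples, but building that tree requires knowledge of the class. Can a computable generator for rate $1/3$ always be replaced by a computable generator for rate $0.49$?

## A. Proof of Theorem 3.2

Take $\mathcal X=\mathbb N$. Section A.1 gives the merging procedure. Sections A.2 and A.3 supply its input, and Section A.4 assembles the generator.

### A.1. Merging a Tree of Sources

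An infinite list $b_1,b_2,\dots$ of tuples of examples *diverges* if the least entry of $b_n$ tends to infinity. A *gate of arity $\ell$* is a map $\Phi$ from finite lists of $\ell$-tuples to examples such that $\Phi(b_{1:n})\to\infty$ along every divergent list. A tuple is *$h$-good* if at most one of its positions holds an example outside $h$. The gate *respects* $h$ if $\Phi(b_{1:n})$ is eventually in $h$ along every divergent list whose tuples are eventually $h$-good.

A *source tree of depth $k$* assigns a strictly increasing infinite sequence $a_u$ of examples to each word $u\in\mathbb N^{\le k}$. A set $h$ *fits* the tree if every $u$ with $|u|<k$ has a child $un$ such that $h$ contains all terms of $a_v$ for all $v\succeq un$.

A *procedure* deterministically queries source terms and gate values, and emits outputs. It is *black-box* if every example that it outputs or places in a gate query was received earlier as an answer.

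**Lemma A.1 (Merging).** *For each $k\ge0$ there is a black-box procedure $\mathcal P_k$ with the following properties. Given a gate of arity $k+1$ and a source tree of depth $k$, it outputs a strictly increasing infinite sequence, each term after finitely many queries. If the gate respects $h$ and $h$ fits the tree, then all but finitely many outputs lie in $h$.*

*Proof.* For $k=0$, evaluate $\Phi$ on longer and longer initial segments of $a_\emptyset$, and output each value that exceeds all earlier outputs. This works because every $1$-tuple is $h$-good.

Let $k\ge1$. Let $D$ be the smallest set that contains all source terms and the values of $\Phi$ on all finite lists of tuples over $D$. Every element of $D$ is the value of a finite formal expression, which a black-box procedure can evaluate. Conversely, every answer received by a black-box procedure lies in $D$.

Enumerate all triples $(\sigma_i,L_i,n_i)$, $i\ge1$, where $\sigma_i$ is a finite list of $(k+1)$-tuples of expressions and $L_i,n_i\in\mathbb N$. We identify $\sigma_i$ with its value.

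*The machines.* We construct strictly increasing sequences $y_1,y_2,\dots$, and $\mathcal P_k$ outputs $y_1$. Given $y_{i+1}$, define a gate $\Phi_i$ of arity $k$ as follows. On input $b_1,\dots,b_n$, form the tuples $(y_{i+1}(s),b_s)$ for $s\le n$, and discard those with an entry below $L_i$. Then apply $\Phi$ to $\sigma_i$ followed by the remaining tuples. *Machine $i$* runs $\mathcal P_{k-1}$ with the gate $\Phi_i$ and the source tree $(a_{n_iv})_v$.

We resolve this infinite regress in stages. In stage $s$, request one new term of each of $y_1,\dots,y_s$. Whenever a new term of $y_i$ with $i\le s$ is needed, resume machine $i$ until it outputs a value above all current terms of $y_i$, and append that value. Whenever a new term of $y_{s+1}$ is needed, take the next term of a fresh copy of $a_\emptyset$.

Each stage ends. Indeed, under the rules of stage $s$, the sequence $y_{s+1}$ can be continued forever. So machine $s$ is running on a valid gate, and $y_s$ can be continued forever with finitely many queries per term. Downward induction gives the same for $y_{s-1},\dots,y_1$.

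In the limit, every $y_i$ is infinite. Apart from a finite initial segment, it consists of outputs of machine $i$, and all answers given to that machine agree with the final $\Phi_i$. The whole procedure is black-box.

*Some machine is correct.* Suppose $\Phi$ respects $h$ and $h$ fits the tree. Choose $n$ such that $h$ contains all the sources $a_{nv}$. In particular, $h\cap D$ is infinite. We claim that there are a finite list $\sigma$ over $D$ and a number $L$ such that
$$\Phi(\sigma\tau)\in h\ \text{ for every finite, possibly empty, list $\tau$ of $h$-good tuples over } D\cap[L,\infty).\tag{3}$$
If not, start from the empty list. For $L=1,2,\dots$, append a list $\tau$ that violates (3), and then a tuple over $h\cap D\cap[L,\infty)$. The result is a divergent list of $h$-good tuples on which $\Phi$ leaves $h$ infinitely often, a contradiction.

Take $i$ with $(\sigma_i,L_i,n_i)=(\sigma,L,n)$. By induction on time, every answer received by machine $i$ lies in $h\cap D$. This is clear for source terms. A gate query contains only earlier answers, and adjoining one term of $y_{i+1}$ to each tuple gives $h$-good tuples over $D$. So (3) applies. Hence $y_i$ is eventually in $h$.

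*Correctness propagates.* If $y_{j+1}$ is eventually in $h$, then $\Phi_j$ respects $h$. Also, $h$ fits $(a_{n_jv})_v$. By the induction hypothesis, $y_j$ is eventually in $h$. Descending from $i$ to $1$ finishes the proof. ∎

**Lemma A.2.** *If $\mathcal H$ is generatable at rate $\frac1{k+1}$, then some gate of arity $k+1$ respects every $h\in\mathcal H$.*

*Proof.* Let $\mathcal G$ be as in Lemma 2.3. Scan the input list, and *accept* a tuple if its entries are distinct and occur in no earlier accepted tuple. If the last tuple of the list has a repeated entry, output such an entry. Otherwise, output the value of $\mathcal G$ on the concatenation of the accepted tuples.

Consider a divergent list. Outputs of the first kind tend to infinity, and they lie in $h$ when the tuple is $h$-good. If there are infinitely many outputs of the second kind, then infinitely many tuples are accepted, so these outputs also tend to infinity. If the tuples are eventually $h$-good, the accepted ones then form a stream of rate at most $\frac1{k+1}$, on which $\mathcal G$ succeeds. ∎

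### A.2. Safe Histories

Let $\mathcal H$ be generatable at rate $\alpha\ge\frac1{k+1}$, and let $\mathcal G$ be as in Lemma 2.3. Fix an integer $m\ge k+1$, to be specified in Section A.3.

A *block* is a sequence of between $1$ and $m$ distinct examples. It is *legal* for $B\subseteq\mathcal X$ if at most an $\alpha$ fraction of its entries lie outside $B$. A list of blocks is legal for a family $U\subseteq2^{\mathcal X}$ if each block is legal for each member. Members of $U$ need not belong to $\mathcal H$. A *history* is a finite list of pairwise disjoint blocks, and we apply $\mathcal G$ to its concatenation.

A history $\sigma$ is *safe* for $U$ if $\mathcal G(\sigma\tau)\in\bigcap U$ for every history $\sigma\tau$ in which $\tau$, possibly empty, is legal for $U$. We use four facts.

- **(S1)** If $\sigma$ is safe for $U$, then $\bigcap U$ is infinite. To see this, repeatedly append the output of $\mathcal G$ as a block of length one.
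- **(S2)** If $\sigma$ is safe for $U$, and $\sigma\tau$ is a history with $\tau$ legal for $U$, then $\sigma\tau$ is safe for $U$.
- **(S3)** If $\sigma$ is safe for each family in a collection, it is safe for their union. An extension that is legal for the union is legal for each family.
- **(S4)** The tuples in $(2^{\mathcal X})^r$ for whose family of entries $\sigma$ is safe form a closed set. A failure of safety is witnessed by finitely many membership facts.

Say that families $U^0,\dots,U^k$ *surround* $U$ if each member of $U$ belongs to all but at most one of them.

**Lemma A.3 (Relative Locking).** *Let $h\in\mathcal H$, and let $\sigma$ be safe for each of the families $U_1\supseteq U_2\supseteq\cdots$. Suppose that for some $t_0$ one of the following holds.*

*(i) Infinitely many pairwise disjoint blocks are legal for $U_{t_0}\cup\{h\}$.*

*(ii) $U_{t_0}$ is surrounded by families $U^0,\dots,U^k$ with every $h\cap\bigcap U^l$ infinite.*

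*Then there is a history $\sigma\tau$ such that, for all large $t$, $\tau$ is legal for $U_t$ and $\sigma\tau$ is safe for $U_t\cup\{h\}$.*

*Proof.* Condition (ii) implies (i). Form a block by taking one new example from each $h\cap\bigcap U^l$. It is legal because $\alpha\ge\frac1{k+1}$.

Assume (i). Call a block *admissible* if it is legal for $h$ and for some $U_t$. We claim that $\sigma$ has an extension $\sigma\tau$ by admissible blocks such that $\mathcal G$ outputs an element of $h$ on $\sigma\tau$ and on every further extension by admissible blocks. Otherwise, alternately extend to an output outside $h$ and append one more admissible block. Since blocks have bounded length, this produces a stream of rate at most $\alpha$ for $h$ on which $\mathcal G$ errs infinitely often, a contradiction.

For large $t$, the finite list $\tau$ is legal for $U_t$, so $\sigma\tau$ is safe for $U_t$ by (S2). Any extension legal for $U_t\cup\{h\}$ consists of admissible blocks, so its output also lies in $h$. ∎

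### A.3. Extendable Pools

Assume the hypotheses of Theorem 3.2, and put $p=p_k$. Since $R_p$ is finite, there is $\gamma>\beta$ with $(\alpha,\gamma]\cap R_p=\emptyset$. A set $B$ has *slack $c$* on a stream or prefix $x$ if $N_s(x,B)\le\gamma s+c$ at all positions $s$ of $x$. An *instance* is a pair $(h,x)$ in which $h\in\mathcal H$ has some integer slack on the stream $x$. Every pair with $h\in\mathcal H$ and rate at most $\beta$ is an instance.

Choose $m\ge k+1$ so that every nonempty $A\subseteq\{0,1\}^p$ has an optimal distribution with common denominator at most $m$.

**Lemma A.4.** *If at most $p$ sets each have finite slack on a stream $x$, then infinitely many pairwise disjoint blocks are legal for all of them.*

*Proof.* Pad the sets to $B_1,\dots,B_p$ with copies of $\mathcal X$. Assign to each example $z$ the vector $(\mathbf 1\{z\notin B_i\})_{i\le p}$. Let $A$ be the set of vectors occurring infinitely often along $x$. Any limit point of the empirical distributions is supported on $A$ and shows that $\operatorname{val}(A)\le\gamma$. Since $\operatorname{val}(A)\in R_p$, we get $\operatorname{val}(A)\le\alpha$. Form blocks of new examples whose vectors occur in the optimal proportions. ∎

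A *pool* $U$ assigns a family $U[\pi]\subseteq2^{\mathcal X}$ to each prefix $\pi$, with $U[\pi']\subseteq U[\pi]$ whenever $\pi\preceq\pi'$. It records the sets that remain under consideration after $\pi$ has been seen. Unions of pools are taken prefix by prefix. A set $V$ of instances defines the pool
$$V[\pi]=\{h:(h,x)\in V\text{ for some }x\succ\pi\}.$$

**Definition A.5 (Extendability).** A pool $U$ is *$j$-extendable at $\pi$* if $\bigcap U[\pi]$ is infinite and, when $j\ge1$, there is a countable *witness list* of pairs $(\pi_n,V_n)$, with $\pi_n\succeq\pi$ and $V_n$ a set of instances, such that:

- $U\cup V_n$ is $(j-1)$-extendable at $\pi_n$ for every $n$;
- every instance $(h,x)$ with $\pi\prec x$ satisfies $\pi_n\prec x$ and $(h,x)\in V_n$ for some $n$.

Extendability is monotone in the following sense.

- **(M)** Suppose $U$ is $j$-extendable at $\pi$. Let $j'\le j$ and $\pi'\succeq\pi$, and let $U'$ be a pool with $U'[\pi'']\subseteq U[\pi'']$ for all $\pi''\succeq\pi'$. Then $U'$ is $j'$-extendable at $\pi'$.

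This follows by induction on $j'$. Keep the pairs whose $\pi_n$ is comparable with $\pi'$, and replace $\pi_n$ by the longer of the two.

Our goal is to show that the empty pool is $k$-extendable at the empty prefix.

**Lemma A.6 (Gluing).** *Let the pools $U^0,\dots,U^k$ be $j$-extendable at $\pi$. Let $U$ be a pool and $\sigma$ a history such that, for every $\pi'\succeq\pi$, $\sigma$ is safe for $U[\pi']$ and the families $U^l[\pi']$ surround $U[\pi']$. Then $U$ is $j$-extendable at $\pi$.*

*Proof.* We use induction on $j$. By (S1), $\bigcap U[\pi]$ is infinite, which settles $j=0$.

Let $j\ge1$, and consider an instance $(h,x)$ with $\pi\prec x$. From the witness list of each $U^l$, choose a pair $(\pi^l,V^l)$ with $\pi^l\prec x$ and $(h,x)\in V^l$. Then $h\cap\bigcap U^l[x_{1:t}]$ is infinite for all large $t$. Apply Lemma A.3(ii) to the families $U[x_{1:t}]$, $t\ge|\pi|$. It gives $\tau$ and a prefix $\pi'\prec x$, which we take to extend every $\pi^l$, such that $\tau$ is legal for $U[\pi']$ and $\sigma\tau$ is safe for $U[x_{1:t}]\cup\{h\}$ whenever $t\ge|\pi'|$.

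The *type* of the instance consists of $\tau$, $\pi'$ and the positions of the chosen pairs in their lists. There are countably many types. Let $V$ be the set of instances of one type.

Since $V\subseteq V^l$, each $U^l\cup V$ is $(j-1)$-extendable at $\pi'$ by (M). These pools surround $U\cup V$ at every $\pi''\succeq\pi'$. The family $(U\cup V)[\pi'']$ is the union of $U[\pi'']$ and the families $U[\pi'']\cup\{h\}$ with $(h,x)\in V$ and $\pi''\prec x$. So $\sigma\tau$ is safe for it by (S2) and (S3). By induction, $U\cup V$ is $(j-1)$-extendable at $\pi'$. The pairs $(\pi',V)$, one for each type, form a witness list. ∎

A *tuple pool of width $r$* assigns a nonempty set $\mathcal O[\pi]\subseteq(2^{\mathcal X})^r$ to each prefix, again shrinking as $\pi$ grows. Its *flattening* is the pool of all entries of these tuples. It is *certified* if there are a history $\sigma$ and a number $c$ such that, for every $\pi$ and every tuple in $\mathcal O[\pi]$, the history $\sigma$ is safe for the family of its entries and each entry has slack $c$ on $\pi$.

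Put $r_0=0$ and $r_{i+1}=kr_i+1$, so that $r_k=p$.

**Lemma A.7.** *For $0\le j\le k$, the flattening of a certified tuple pool of width $r_{k-j}$ is $j$-extendable at the empty prefix.*

*Proof.* We use induction on $j$. Let $\mathcal O$ be certified by $\sigma$ and $c$, with width $r=r_{k-j}$ and flattening $U$. By (S3) and (S1), $\bigcap U[\emptyset]$ is infinite, which settles $j=0$. Let $j\ge1$, so that $kr+1\le p$. Fix an instance $(h,x)$, with integer slack $c'$.

*Step 1: A finite cover.* The set
$$K=\bigcap_t\overline{\mathcal O[x_{1:t}]}$$
is nonempty and compact. By (S4), $\sigma$ is safe for each tuple in $K$. Each entry of such a tuple has slack $c$ on $x$, since each inequality defining slack is a closed condition.

Take any $k$ tuples of $K$, and let $F$ be the family of their entries. Then $\sigma$ is safe for $F$ by (S3), and $|F\cup\{h\}|\le p$. Lemmas A.4 and A.3(i) give $\tau$, legal for $F$, with $\sigma\tau$ safe for $F\cup\{h\}$. The set $W$ of $r$-tuples for which $\tau$ is legal is open, and it contains the $k$ chosen tuples.

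By compactness, finitely many of these triples $(F_i,\tau_i,W_i)$, $i\le q$, satisfy $K^k\subseteq\bigcup_iW_i^k$. By compactness again, some prefix $\pi_0\prec x$ satisfies
$$\mathcal O[\pi_0]^k\subseteq\bigcup_{i\le q}W_i^k .$$
Partition $\mathcal O[\pi_0]$ into finitely many nonempty *cells* according to membership in $W_1,\dots,W_q$. By choosing representatives, we see that any $k$ or fewer cells lie inside a single $W_i$. For a nonempty set $A$ of cells, let $U_A[\pi]$ be the family of entries of the tuples in $\mathcal O[\pi]\cap\bigcup A$. By (S3), $\sigma$ is safe for every $U_A[\pi]$.

*Step 2: Locking for sets of cells.* We show by induction on $|A|$ that $h\cap\bigcap U_A[x_{1:t}]$ is infinite for large $t$.

If $|A|\le k$, take $i$ with $\bigcup A\subseteq W_i$. By (S2) and (S3), $\sigma\tau_i$ is safe for $U_A[\pi_0]\cup F_i\cup\{h\}$, and (S1) applies.

If $|A|>k$, choose distinct cells $C_0,\dots,C_k\in A$. The pools $U_{A\setminus\{C_l\}}$ surround $U_A$ at every prefix. Lemma A.3(ii) gives $\tau_A$ such that, for all large $t$,
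$$\tau_A\text{ is legal for }U_A[x_{1:t}]\quad\text{and}\quad\sigma\tau_A\text{ is safe for }U_A[x_{1:t}]\cup\{h\}.\tag{4}$$
Now (S1) completes the induction. Choose $\pi'$ with $\pi_0\preceq\pi'\prec x$ such that (4) holds for all $|A|>k$ and all $t\ge|\pi'|$.

*Step 3: Types.* The *type* of $(h,x)$ consists of $c'$, $\pi_0$, $\pi'$, the lists $\tau_1,\dots,\tau_q$ and the lists $\tau_A$. There are countably many types. The type determines the sets $W_i$, the cells and the pools $U_A$. It does not determine the families $F_i=F_i(h,x)$.

Let $V$ be the set of instances of one type. We show by induction on $|A|$ that $U_A\cup V$ is $(j-1)$-extendable at $\pi'$.

Suppose $|A|\le k$, and take $i$ with $\bigcup A\subseteq W_i$. Define a tuple pool $\mathcal O'$ of width $kr+1=r_{k-j+1}$, padding tuples with copies of $\mathcal X$ where needed. The set $\mathcal O'[\pi]$ consists of:

- the tuple $(\mathcal X,\dots,\mathcal X)$;
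- the tuples in $\mathcal O[\pi]\cap W_i$;
- for each $(h,x)\in V$ with $\pi\prec x$, a fixed tuple listing $F_i(h,x)\cup\{h\}$.

By (S2) and Step 1, $\mathcal O'$ is certified by $\sigma\tau_i$ and $\max(c,c',0)$. By the induction on $j$, its flattening is $(j-1)$-extendable at the empty prefix. This flattening contains $U_A\cup V$, so (M) applies.

Suppose $|A|>k$. By (4), (S2) and (S3), $\sigma\tau_A$ is safe for $(U_A\cup V)[\pi'']$ for every $\pi''\succeq\pi'$. The pools $U_{A\setminus\{C_l\}}\cup V$ surround $U_A\cup V$, and they are $(j-1)$-extendable at $\pi'$. So Lemma A.6 applies.

When $A$ is the set of all cells, $U_A$ agrees with $U$ at all extensions of $\pi_0$. Hence $U\cup V$ is $(j-1)$-extendable at $\pi'$. The pairs $(\pi',V)$, one for each type, form a witness list. ∎

The tuple pool of width $0$ that contains only the empty tuple is certified. By Lemma A.7, the empty pool is $k$-extendable at the empty prefix.

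### A.4. The Generator

For every $j\ge1$ and every pool that is $j$-extendable at a prefix, fix a witness list in which each pair occurs infinitely often. These lists are nonempty, because every prefix extends to the stream of some instance.

The generator runs $\mathcal P_k$ with the gate of Lemma A.2, and builds the source tree on demand. Each node $u$ receives a label $(\pi_u,U_u)$, where $\pi_u$ is a prefix of the input stream and $U_u$ is $(k-|u|)$-extendable at $\pi_u$. The source $a_u$ lists $\bigcap U_u[\pi_u]$ in increasing order.

The root is labeled with the empty prefix and the empty pool. Suppose that in round $t$ the procedure queries a source at an unlabeled node. We label that node and its unlabeled ancestors from the top down. To label $un$, take the $n$-th pair $(\pi,V)$ in the witness list of $u$.

- If $\pi\preceq x_{1:t}$, give $un$ the label $(\pi,U_u\cup V)$.
- Otherwise, give $un$ the label of $u$. This is allowed by (M).

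In round $t$, the generator resumes $\mathcal P_k$ until it emits a new output outside $\{x_1,\dots,x_t\}$, and plays that output. The round ends: labeling all remaining nodes by the rule of round $t$ would give a valid source tree, on which $\mathcal P_k$ has infinitely many distinct outputs.

Let $(h,x)$ be an instance. Label the nodes that are never reached by the same rule, with the test $\pi\prec x$. We claim that $h$ fits the resulting tree.

Let $|u|<k$. The witness list of $u$ contains a pair $(\pi,V)$ with $\pi\prec x$ and $(h,x)\in V$. This pair occurs at infinitely many positions, and only finitely many nodes are labeled before round $|\pi|$. So some child $un$ has the label $(\pi,U_u\cup V)$. For every $v\succeq un$, the pool $U_v$ contains $V$, and $\pi_v\prec x$. Hence $h\in U_v[\pi_v]$, and all terms of $a_v$ lie in $h$.

By Lemma A.1, all but finitely many outputs of $\mathcal P_k$ lie in $h$. Different rounds play different outputs, so the generator succeeds on $(h,x)$. This proves Theorem 3.2. ∎

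## B. Proof of Theorem 3.4

It remains to show that (a) implies (c). Use Section A.2 with $\alpha=1/2$, $k=1$ and $m=2$.

Enumerate all histories as $\sigma_1,\sigma_2,\dots$. Starting from $\sigma_n$, repeatedly append the output of $\mathcal G$, and let $a_n$ list these outputs in increasing order. Let $a_\emptyset$ list $\mathbb N$.

Let $h\in\mathcal H$. Lemma A.3(i), with $\sigma$ empty and all $U_t$ empty, gives a history $\sigma_n$ that is safe for $\{h\}$. Then $h$ contains all terms of $a_n$. So every $h\in\mathcal H$ fits this source tree of depth $1$.

By Lemmas A.1 and A.2, there is a strictly increasing sequence $z_1,z_2,\dots$ that is eventually inside every $h\in\mathcal H$. The classes
$$\mathcal H_n=\{h\in\mathcal H:z_i\in h\text{ for all }i\ge n\}$$
satisfy (c). ∎

## C. Proof of Theorem 3.8

Suppose $g-f$ is unbounded above. Choose an infinite set $T\subseteq\mathbb N$ on which $g-f$ is nonnegative and tends to infinity.

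Work in the free example space. Call a stream $y$ *allowed* for $h$ if $N_t(y,h)-f(t)$ is bounded above. Let $\mathcal H$ consist of all infinite $h$ such that, for every allowed stream $y$, we have $\langle y_{1:t}\rangle\in h$ for all large $t$. This class contains $\mathcal X$ and is generatable with budget $f$.

Let $x$ list all of $\mathcal X$, with the atoms in increasing order. Insert the codes so sparsely that the number $\iota(t)$ of codes in $x_{1:t}$ is at most $(g(t)-f(t))/2$ for $t\in T$. Call $E\subseteq\mathcal X$ *light* if $x_{1:s}$ contains at most $g(s)$ elements of $E$, for every $s$.

Let $\mathcal X\cup\{*\}$ be the one-point compactification of $\mathcal X$, and fix a metric on the compact space $\Omega=(\mathcal X\cup\{*\})^{\mathbb N}$. Streams are points of $\Omega$. We identify the code $\langle\pi\rangle$ with the point $(\pi,*,*,\dots)$. For a stream $y$, the codes $\langle y_{1:t}\rangle$ converge to $y$, and the points that begin with $y_{1:t}$ form a neighborhood of $y$.

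**Lemma C.1.** *For every stream $y$ there is a point $y^+\in\Omega$ with the following property. For every finite light set $E$, every $r\in\mathbb N$ and every neighborhood $O$ of $y^+$, there are $t$ and $F\subseteq\{y_1,\dots,y_t\}$ such that $|F|>f(t)+r$, all codes in $F$ lie in $O$, and $E\cup F$ is light.*

*Proof.* If $y$ contains no codes, let $y^+$ be arbitrary. Otherwise, pass to a subsequence of $T$ along which the uniform distribution on the codes in $y_{1:t}$ converges weakly, and take $y^+$ in the support of the limit. Along this subsequence, the fraction of these codes that lie in $O$ is eventually bounded away from zero.

Take $t$ large in the subsequence, and put $\delta=g(t)/t$, which tends to $0$. Let $w_1<\dots<w_b$ be the atoms in $y_{1:t}$. Select those $w_i$ with $\lfloor\delta i\rfloor>\lfloor\delta(i-1)\rfloor$. Also select $\lfloor\delta(t-b)\rfloor$ codes of $y_{1:t}$ that lie in $O$, and then discard any of these codes that occur in $x_{1:t}$. The resulting set $F_0$ satisfies
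$$g(t)-2-\iota(t)\le|F_0|\le g(t).$$

The set $F_0$ is light. The atom $w_i$ occurs in $x$ at position at least $i$. So for $s\le t$, the prefix $x_{1:s}$ contains at most $\delta s\le g(s)$ elements of $F_0$. For $s>t$, we have $|F_0|\le g(t)\le g(s)$.

Obtain $F$ by deleting the $|E|$ elements of $F_0$ that come first in $x$. Then $E\cup F$ is light, and
$$|F|-f(t)\ge\tfrac12(g(t)-f(t))-2-|E|,$$
which exceeds $r$ for large $t$. ∎

Suppose some generator works for $\mathcal H$ with budget $g$, and let $Z$ be its set of outputs on $x$. Since it succeeds on $(\mathcal X,x)$, the set $Z$ is infinite. We construct a light set $E$ such that $E\cap Z$ is infinite and $h=\mathcal X\setminus E$ belongs to $\mathcal H$. The generator then fails on $(h,x)$, although $x$ covers $h$ and $N_t(x,h)\le g(t)$. This contradiction proves the theorem.

*Limit points.* By compactness, there is $q_0\in\Omega$ such that, for every neighborhood $O$ of $q_0$, infinitely many elements of $Z$ are either atoms or codes in $O$. Define $q_{j+1}=q_j^+$ for as long as $q_j$ is a stream.

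If this process stops at a point $q_J$ that is not a stream, put $J_r=J$ for all $r$, and put $q=q_J$. Otherwise, choose $J_1<J_2<\cdots$ such that $q_{J_r}$ converges to a point $q$.

Let $O_r$ be a neighborhood of $q_{J_r}$ of diameter at most $1/r$. If $q$ is a stream different from every $q_j$, also require that $O_r$ contain no code of a prefix of $q$. This is possible because $q_{J_r}$ is then a stream different from $q$.

*Construction.* Start with $E=\emptyset$. In stage $r=1,2,\dots$, set $O=O_r$, and do the following for $j=J_r,J_r-1,\dots,1$. Apply Lemma C.1 to the stream $q_{j-1}$ with the current $E$, $r$ and $O$, obtaining $t$ and $F$. Add $F$ to $E$. Then replace $O$ by the set of points that begin with the first $t$ entries of $q_{j-1}$.

End the stage by adding one new element of $Z$ that is an atom or a code in $O$. Since $g$ is unbounded, we can choose it late enough in $x$ to keep $E$ light.

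Call the codes added in the first addition of a stage *seeds*. The seeds of stage $r$ lie in $O_r$. For every other code $\langle\pi\rangle$ added in stage $r$, some initial segment of $\pi$, of length $t$ say, contains more than $f(t)+r$ elements of $E$.

*Verification.* The final set $E$ is light, so $h=\mathcal X\setminus E$ is infinite. Let $y$ be a stream with $\langle y_{1:t}\rangle\in E$ for infinitely many $t$. We must show that $y$ is not allowed for $h$.

Each stage adds finitely many codes. If infinitely many of the codes $\langle y_{1:t}\rangle\in E$ are not seeds, then $N_t(y,h)-f(t)$ is unbounded, and we are done.

Otherwise, infinitely many of them are seeds. These converge both to $y$ and to $q$, so $y=q$. In particular, $q$ is a stream and $J_r\to\infty$. By the choice of $O_r$, we have $q=q_j$ for some $j$. Every stage $r$ with $J_r>j$ gives a time $t$ with $N_t(q_j,h)>f(t)+r$. So again $y$ is not allowed. Hence $h\in\mathcal H$. ∎
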